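# Correctness of Recursive Autonomy Identification: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yehezkel and Lerner (2009) states that the recursive autonomy identification (RAI) algorithm returns the correct pattern whenever the data are faithful to a directed acyclic graph. We show that the theorem is false as published. On a six-node network, with exact independence tests performed in any order, RAI keeps an edge that is not in the network. We correct the step that directs V-structures and prove the theorem, with its original hypothesis and conclusion, for the corrected algorithm. The recursion, the decomposition and the search for condition sets are unchanged. The proof rests on one observation: along any branch of the recursion, all arrows point forward in a single topological order of the true graph, which is obtained by lexicographic sorting.

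**Keywords:** Bayesian networks, constraint-based structure learning, orientation rules

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG). Constraint-based algorithms learn this graph, up to Markov equivalence, from conditional independence (CI) tests. The PC algorithm (Spirtes et al., 2000) first removes all false edges and only then directs the remaining ones. The RAI algorithm (Yehezkel and Lerner, 2009) alternates between the two tasks. It uses early arrows to shrink condition sets and to split the problem. The difficulty in proving RAI correct is that these arrows are drawn while false edges are still present.

Yehezkel and Lerner (2009, Proposition 2) argue by induction on the order of the tests. They support the induction with a case analysis of V-structures that lose an edge, and with an analogy to the anytime FCI algorithm (Spirtes, 2001). Later work cites their result (Rohekar et al., 2018), and we know of no other proof.

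Early orientation has since been studied for other algorithms. Colombo et al. (2012) confirm each V-structure by two additional dependence tests. Wienöbst and Liśkiewicz (2020) use the same conditions when all independences up to a given order are known. Schubert et al. (2025) show that the usual V-structure rule can err on an unfinished PC skeleton; they adopt the additional tests and postpone the other orientation rules to the end. Shiragur et al. (2024) and Franquesa Monés et al. (2026) use related tests to find sets of nodes that are closed under taking descendants. Our correction combines the additional tests with this closure property.

We first give a counterexample to the published theorem, which therefore cannot be proved as it stands. We then prove the same statement for RAI with a corrected V-structure step, for every DAG and every order of testing. The proof needs neither the case analysis nor the theory of FCI, and it never has to describe the intermediate graphs. To our knowledge, the counterexample and the sorting argument, which justifies the inductive orientation rules at every intermediate stage, are new.

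Section 2 gives the preliminaries. Section 3 presents the algorithm, the counterexample, the correction and the proof. Section 4 concludes with a discussion.

## 2. Preliminaries

Let $\mathcal G$ be the true DAG, on $N$ nodes. The words *parent*, *child*, *ancestor* and *descendant* refer to $\mathcal G$, and $Pa(Y)$ is the set of parents of $Y$. A *topological order* lists every node before its children.

**Definition 1 – *d-separation*:** A walk in $\mathcal G$ may repeat nodes and edges. An interior occurrence of a node is a *collider* if both neighboring edges of the walk point into it, and a *non-collider* otherwise. The walk is *open* given $S$ if all its colliders are in $S$ and none of its non-colliders is. A set $S$ *separates* $X,Y\notin S$, written $X\perp Y\mid S$, if no walk between them is open given $S$.

This is the standard walk form of d-separation (Shachter, 1998; Studený, 1998). As in the original theorem, the data are faithful to $\mathcal G$ and the tests are exact. Thus a test reports independence exactly when $X\perp Y\mid S$.

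**Definition 2 – *pattern*:** Two DAGs are *equivalent* if they have the same separations. The *pattern* of $\mathcal G$ has the adjacencies of $\mathcal G$, and an edge is directed in it when all equivalent DAGs direct that edge the same way.

A *V-structure* is a triplet $X\to Y\leftarrow Z$ with $X,Z$ non-adjacent. We use the following theorem (Verma and Pearl, 1990; Meek, 1995a). The pattern is obtained from the undirected skeleton of $\mathcal G$ by directing the V-structures of $\mathcal G$ and then, for as long as possible, replacing an edge $X-Y$ by $X\to Y$ when one of these rules applies:

- **R1.** $Z\to X$, with $Z,Y$ non-adjacent.
- **R2.** $X\to Z\to Y$.
- **R3.** $X-Z\to Y$ and $X-U\to Y$, with $Z,U$ non-adjacent.

**Definition 3 – *collider set*:** The collider set of a separation $X\perp Z\mid S$ is
$$F=\{Y\notin S\cup\{X,Z\}:\ X\not\perp Y\mid S\ \text{ and }\ Z\not\perp Y\mid S\}.$$

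Parts (a) and (b) of the next lemma are classical (Pearl, 1988; Tian et al., 1998). Part (c) is a form of the closure property of Shiragur et al. (2024).

**Lemma 1:**

(a) If $X,Y$ are non-adjacent in $\mathcal G$ and $X$ is not a descendant of $Y$, then $X\perp Y\mid Pa(Y)$.

(b) If $S$ separates $X,Y$ and no proper subset does, then every node of $S$ is an ancestor of $X$ or of $Y$.

(c) A collider set contains the children of each of its nodes.

**Proof:** (a) Suppose a walk from $Y$ to $X$ is open given $Pa(Y)$. It cannot start toward a parent, which would be a non-collider in $Pa(Y)$. So it follows arrows forward until it reaches its first collider or $X$. That node is a descendant of $Y$, and so is neither in $Pa(Y)$ nor equal to $X$, a contradiction.

(b) Let $K$ consist of $X$, $Y$ and their ancestors. From any node of a walk, arrows of the walk lead forward to a collider or an endpoint. Hence a walk between $X$ and $Y$ that is open given $S\cap K$ lies in $K$, and is then open given $S$. So $S\cap K$ separates $X,Y$, and therefore equals $S$.

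(c) Let $Y\in F$ have a child $U$. Extend open walks from $X$ to $Y$ and from $Z$ to $Y$ by the edge $Y\to U$. They remain open because $Y\notin S$. If $U\in\{X,Z\}$, one of them is an open walk between $X$ and $Z$. If $U\in S$, joining them at the collider $U$ gives such a walk. Both cases are impossible, so the two walks show that $U\in F$. ■

## 3. Recursive Autonomy Identification

RAI maintains a *working graph*, which is initially complete and undirected. The *potential parents* $Pa_p(Y)$ are the nodes $X$ with $X\to Y$ or $X-Y$ in this graph. Edges are only removed or directed, so $Pa_p(Y)$ never grows. Each call works on a set of nodes $W$, its *block*, using three operations.

***CI testing*** of order $n$, for $Y\in W$ and $X\in Pa_p(Y)$, searches for an $n$-element set $S\subseteq Pa_p(Y)\setminus\{X\}$ with $X\perp Y\mid S$. If one is found, the edge is removed and the set is recorded as $S_{XY}=S_{YX}$.

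***Directing edges*** affects the undirected edges inside $W$. Call $(X,Y,Z)$ a *candidate* if $X-Y$ is such an edge, $Z$ is adjacent to $Y$ but not to $X$, and $Y\notin S_{XZ}$. The published algorithm performs two steps.

> **Step V.** For each candidate $(X,Y,Z)$, direct $X\to Y$.
>
> **Step I.** Apply R1–R3 for as long as possible, where $X\in S_{ZY}$ in R1 and $X\in S_{ZU}$ in R3.

After Step V the two membership conditions hold automatically. We make them explicit because the corrected algorithm needs them.

***Decomposition*** partitions $W$ into a descendant part $W_D$, consisting of the lowest nodes in the partial order given by the arrows, and the connected components $W_1,\dots,W_k$ of the rest. The proof uses only one property of this partition: every edge between different parts is an arrow into $W_D$.

### 3.1 The RAI Algorithm

The following is Figure 4 of Yehezkel and Lerner (2009) in our notation. The first call has $n=0$, all nodes in $W$, and an empty exogenous set $V_{ex}$.

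> **RAI$[n,W,V_{ex}]$**
>
> **Exit** if $|Pa_p(Y)|\le n$ for all $Y\in W$.
>
> **A1.** Test at order $n$ every $Y\in W$ and $X\in Pa_p(Y)\cap V_{ex}$.
>
> **A2.** Direct edges.
>
> **B1.** Test at order $n$ every $Y\in W$ and $X\in Pa_p(Y)\cap W$.
>
> **B2.** Direct edges.
>
> **B3–4.** Decompose $W$.
>
> **C.** Call RAI$[n+1,W_i,V_{ex}]$ for $i=1,\dots,k$.
>
> **D.** Call RAI$[n+1,W_D,V_{ex}\cup W_1\cup\dots\cup W_k]$.

Every call of order $N-1$ exits, so the algorithm terminates. Three properties hold whether or not the arrows are correct.

**(P1)** The calls whose blocks contain a given node form a nested chain of orders $0,1,2,\dots$, and only the last of them exits immediately.

**(P2)** From the moment a block $W$ is formed, all potential parents of its nodes lie in $W\cup V_{ex}$, and every edge between $V_{ex}$ and $W$ is an arrow into $W$.

**(P3)** Once the call of order $n$ containing $Y$ has completed Stages A and B, no $X\in Pa_p(Y)$ is separated from $Y$ by an $n$-element subset of $Pa_p(Y)\setminus\{X\}$.

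Property (P1) holds because each decomposition is a partition. Property (P2) passes from a block to its parts because edges between parts point into $W_D$. For (P3), potential parent sets only shrink, so such a subset was available when the pair was tested, and the edge would have been removed.

### 3.2 Counterexample, Correction and Complexity

#### 3.2.1 Counterexample

**Proposition 1:** Let $\mathcal G$ have the edges
$$X_1\to X_3,\quad X_1\to X_4,\quad X_2\to X_4,\quad X_3\to X_5,\quad X_4\to X_5,\quad X_5\to X_6 .$$
On data faithful to $\mathcal G$, every run of the published algorithm leaves $X_4$ and $X_6$ adjacent.

Faithful discrete distributions exist for every DAG (Meek, 1995b), so this refutes the published theorem.

**Proof:** The marginally independent pairs are $\{X_1,X_2\}$ and $\{X_2,X_3\}$. At order 0, Step V therefore directs each of $X_1,X_2,X_3$ into each of $X_4,X_5,X_6$. The edge $X_1-X_3$ and the triangle on $X_4,X_5,X_6$ remain undirected. The triangle is the descendant part, and the calls on $\{X_1,X_3\}$ and $\{X_2\}$ exit.

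In the call of order 1 on the triangle, Stage A1 meets six false edges.

| Pair | Separating sets of size 1 | Why there is no other |
|---|---|---|
| $X_3,X_4$ | $\{X_1\}$ | the path $X_3\leftarrow X_1\to X_4$ |
| $X_1,X_5$ | none | the directed paths through $X_3$ and through $X_4$ |
| $X_2,X_5$ | none | $X_4$ is needed, but opens $X_2\to X_4\leftarrow X_1\to X_3\to X_5$ |
| $X_1,X_6$ and $X_2,X_6$ | $\{X_5\}$ | the paths of the two preceding rows, extended to $X_6$ |
| $X_3,X_6$ | $\{X_5\}$ | the path $X_3\to X_5\to X_6$ |

The listed sets separate by Lemma 1(a). They are available throughout the stage, because the true edges $X_1\to X_4$ and $X_5-X_6$ cannot be removed. So, in any order of testing, exactly four edges are removed and the listed sets are recorded.

Now $X_4\notin S_{X_1X_6}$ and $X_5\notin S_{X_3X_4}$. Stage A2 therefore forms
$$X_1\to X_4\leftarrow X_6\qquad\text{and}\qquad X_3\to X_5\leftarrow X_4 .$$
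The only other candidate is $(X_6,X_4,X_2)$, which agrees with these arrows.

From now on $X_4\notin Pa_p(X_6)$, so the edge $X_6\to X_4$ is tested only with subsets of $Pa_p(X_4)$. These exclude $X_5$. But every set separating $X_4$ from $X_6$ contains $X_5$, so the edge is never removed. ■

The induction in the published proof asserts that all independences of the current order are found. Here $X_4\perp X_6\mid\{X_5\}$ is missed, because Stage A2 treats the untested edge $X_4-X_6$ as part of a V-structure.

#### 3.2.2 Correction

Write $F_{XZ}$ for the collider set of $X\perp Z\mid S_{XZ}$. The *corrected algorithm* is the algorithm of Section 3.1 with Step V replaced by the following.

> **Step V′.** For each candidate $(X,Y,Z)$ in turn, find $F_{XZ}$ by CI tests. Direct toward $F_{XZ}$ every undirected edge inside $W$ that has exactly one end in $F_{XZ}$.

A true V-structure has $Y\in F_{XZ}$ and $X,Z\notin F_{XZ}$, so this step also directs its edges toward $Y$. In the counterexample, $F_{X_1X_6}$ and $F_{X_2X_6}$ are empty, while $F_{X_3X_4}=\{X_5,X_6\}$. Stage A2 now draws $X_4\to X_5$, $X_4\to X_6$ and, by R1, $X_5\to X_6$. Stage B1 then removes the false edge $X_4\to X_6$.

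It would not suffice to delete Stage A2, or merely to discard candidates with $Y\notin F_{XZ}$. Consider the DAG $Y_1\to Y_4\leftarrow Y_2\to Y_5\leftarrow Y_3$ with the further edge $Y_5\to Y_6$. At order 0 it has conflicting candidates, of the kind discussed by Wienöbst and Liśkiewicz (2020). Both $Y_1\to Y_4\leftarrow Y_6$ and $Y_3\to Y_5\leftarrow Y_4$ pass the check. If these two prevail, R2 draws $Y_6\to Y_5$, against a true edge.

#### 3.2.3 Complexity

Each collider set needs to be computed only once, using at most $2(N-2)$ tests. The correction therefore spends fewer than $N^3$ tests on these sets in total. Each such test reuses a recorded condition set, so it does not raise the order of testing. At order 0 all the required answers are already known.

### 3.3 Proof of Correctness

**Proposition 2:** If the data are faithful to a DAG $\mathcal G$, then every run of the corrected algorithm returns the pattern of $\mathcal G$.

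The proof is based on the following lemma.

**Lemma 2:** The corrected algorithm never draws an arrow from a node to one of its ancestors.

**Proof:** Every recorded set is minimal, since (P3), applied to the calls of lower order, excludes its proper subsets. By Lemma 1(b), in any topological order,
$$X\in S_{ZU}\quad\Longrightarrow\quad X<Z\ \text{ or }\ X<U. \tag{1}$$

Fix a call, and consider the chain formed by it and the calls that enclose it. Let $F_1,\dots,F_m$ be the collider sets used by these calls, in order of use. Give each node a binary word whose $i$th digit is 1 if the node is in $F_i$, and 0 otherwise. Sort the nodes lexicographically by their words, breaking ties by a topological order of $\mathcal G$. By Lemma 1(c), each digit of a child is at least the corresponding digit of its parent. So the resulting order $<$ is topological.

We show, by induction on time, that every arrow $X\to Y$ drawn by a call in the chain has $X<Y$.

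Suppose the arrow is drawn by Step V′ using $F_i$, so that $X\notin F_i$ and $Y\in F_i$. When each earlier $F_j$ was used, this edge was inside the block and was left undirected. Hence $F_j$ contains both ends or neither. The two words therefore first differ at digit $i$, and $X<Y$.

Suppose the arrow is drawn by Step I. Each arrow in the premise of the rule has $X$ or $Y$ as an end. By (P1) it was drawn by a call in the chain, so it points forward. Then:

- In R1, $Z<X$ and $X\in S_{ZY}$, so (1) gives $X<Y$.
- In R2, $X<Z<Y$.
- In R3, $X$ precedes $Z$ or $U$ by (1), and both precede $Y$.

Since $<$ is topological, no such arrow points to an ancestor. ■

**Proof of Proposition 2:**

*The adjacencies are correct.* Nodes adjacent in $\mathcal G$ cannot be separated, so no true edge is removed. With Lemma 2, this gives $Pa(Y)\subseteq Pa_p(Y)$ at all times.

Suppose a false edge survives. Name its ends so that $X\in Pa_p(Y)$ in the output and $X$ is not a descendant of $Y$. This is possible by Lemma 2 if the edge is directed, and by acyclicity if it is not. Put $n=|Pa(Y)|$. Throughout the run, $Pa_p(Y)$ contains the $n+1$ nodes of $Pa(Y)\cup\{X\}$. So no call of order at most $n$ containing $Y$ exits, and the call of order $n$ performs its tests. Now (P3) contradicts Lemma 1(a).

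*Every arrow belongs to the pattern.* All DAGs equivalent to $\mathcal G$ give the same test results, so Lemma 2 applies to each of them. Every output arrow therefore agrees with all of them.

*No arrow is missing.* Construct the pattern as in Section 2. Suppose $X\to Y$ is the first arrow of this construction that the output leaves undirected. Let $W$ and $V_{ex}$ belong to the exiting call containing $X$. By (P2), $Y\in W$. This is not the first call, since $N\ge2$.

Consider the end of Stage B2 in the call that formed $W$. Afterwards no tests are run for nodes of $W$, and no edges at these nodes are directed. By (P2), each pair with one node in $W$ and the other in $W\cup V_{ex}$ is therefore *settled*: it is already joined, or not joined, exactly as in the output.

The nodes $Z,U$ below are parents of $X$ or $Y$, so they lie in $W\cup V_{ex}$, and their pairs with $X$ and $Y$ are settled. All earlier arrows of the construction are in the output. In each case we show that this Stage B2 could not have left $X-Y$ undirected.

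- The arrow comes from a V-structure $X\to Y\leftarrow Z$. This walk is not open given $S_{XZ}$, so $Y\notin S_{XZ}$ and $(X,Y,Z)$ is a candidate. Since $Y\in F_{XZ}$ and $X\notin F_{XZ}$, Step V′ directs the edge.
- It comes from R1. The path $Z\to X\to Y$ in $\mathcal G$ forces $X\in S_{ZY}$, so R1 applies.
- It comes from R2. Both arrows of the premise are present, so R2 applies.
- It comes from R3. Then $(Z,X,U)$ is not a V-structure of $\mathcal G$, so we may assume that $X$ is a parent of $Z$. By Lemma 2, $Z\to X$ is never drawn, so $Z\in W$ by (P2). Hence the pair $Z,U$ is settled too, and $X\in S_{ZU}$. If $X\to Z$ or $X\to U$ is present, R2 applies. Otherwise $X-Z$ is undirected. So is $X-U$, since $U\to X$ would have led R1 to direct $X-Z$. Thus R3 applies.

Each case is a contradiction, so the output is the pattern. ■

The same proof gives a conditional result for the uncorrected algorithm. A run is correct provided that, for each DAG equivalent to $\mathcal G$, adding to it the arrows drawn by Step V creates no directed cycle. In Lemma 2, use a topological order of this enlarged graph in place of the sorted order. In the first of the four cases above, Step V directs the candidate by definition. Nothing else changes.

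## 4. Discussion

The published theorem fails because an edge that has not yet been removed is taken as evidence of dependence. Step V′ tests that dependence, and it directs all the undirected edges of the block that enter a collider set at once. Its arrows then fit a single topological order along each branch of the recursion. The inductive rules respect that order even in the presence of false edges, because recorded condition sets consist of ancestors. Correctness of the adjacencies follows by the usual argument for the PC algorithm.

The theorem on R1–R3 quoted in Section 2 is applied only to the true skeleton, and only to show that no arrow is missing. The soundness of early orientation is proved directly from the definition of d-separation.

Our results concern exact tests. We have not examined how the correction affects the finite-sample accuracy and run-time reported for RAI.
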